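\documentclass[conference, 11pt, onecolumn]{ieeeconf}
\usepackage{amsfonts,amssymb,amsmath,cite,algorithm}

\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\la{\langle}
\def\ra{\rangle}
\def\poly{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Approximate Correlated Equilibria in Quasi-Polynomial Time for $n$-Player Stochastic Games with Conditionally Independent Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$-player average-reward stochastic games in which each player privately controls a uniformly mixing Markov chain with at most $m$ state-action pairs, and the chains are independent only conditionally on a public Markov shock, such as the weather. A policy may use the whole history of the shock and of the player's own chain, but not her realized payoffs. Past shocks carry information about the opponents, so stationary policies no longer suffice. We show that polylogarithmically many bits of this history do suffice, under no assumption on the rewards. Given the model, a randomized algorithm computes an $\epsilon$-coarse correlated equilibrium whose policies store a clock and $\tilde O(n^2\epsilon^{-4}\log^3m)$ bits, and an $\epsilon$-correlated equilibrium with $n^2(\epsilon^{-1}\log nm)^{O(1/\epsilon)}$ bits. Under variational stability, it computes an $\epsilon$-Nash equilibrium. For fixed $\epsilon$, the running time is quasi-polynomial in the size of the game's tables and polynomial in the mixing time. Conversely, $\Omega(\epsilon^{-2}\log^2m)$ bits can be necessary, and the randomized exponential time hypothesis rules out time $m^{o(\log m/(\log\log m)^2)}$ at constant accuracy. For two-player zero-sum games we match the first bound and nearly match the second. Finally, if policies may use realized payoffs, the same hypothesis rules out every quasi-polynomial algorithm, even for two fully independent chains.
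\end{abstract}

\section{Introduction}\label{sec:intro}

Equilibria of dynamic games with private states are hard to compute because each player must reason about what the others have seen. Stochastic games with \emph{independent chains} avoid this difficulty \cite{altman,etesami22}. Each player controls her own chain, and the players interact only through their rewards. Nothing in a player's own trajectory then says anything about her opponents, and the game reduces to a static game over occupancy measures. Qin and Etesami \cite{qin} used this reduction to obtain two guarantees when the kernels are unknown. For arbitrary rewards, their averaged Nikaido-Isoda gap becomes small in polynomial time, which amounts to a coarse correlated guarantee. Under variational stability, their iterates converge to an approximate Nash equilibrium (NE).

The reduction needs the chains to be independent. In the two applications that motivate \cite{qin}, they often are not.

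\smallskip\noindent
{\bf I) Smart Grids under Common Weather:} Households charge private batteries from solar panels and buy their remaining energy at a common price. Neighbors share the same sky. After a cloudy week a household should expect empty batteries elsewhere, and therefore high prices, whatever the level of its own battery.

\smallskip\noindent
{\bf II) Wireless Networks with a Common Channel State:} Senders hold private queues, and all queues grow when the shared channel is poor. The recent history of the channel tells each sender how much interference to expect.

\smallskip
In both cases the chains are independent \emph{given} a public shock. There are two direct ways to account for the shock. A player can remember it over a mixing time, which gives exponentially many situations in the mixing time. Or she can track the conditional law of the others' states, which gives exponentially many situations in the number of states. There is also a regress: whatever one player remembers affects her behavior, so the others must track it too. This paper asks how much must be remembered, and how fast equilibrium policies can be found. We show that the regress can be stopped after polylogarithmically many steps for arbitrary rewards, and we give evidence that the resulting quasi-polynomial running time is unavoidable.

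\subsection{Background and Related Work}

Stationary equilibria of games with independent chains were shown to exist in \cite{altman}. Learning algorithms were given in \cite{etesami22} for known kernels, in \cite{qin} for unknown kernels, and in \cite{etesami26} without synchronized episodes. Partially observed independent chains with a potential are treated in \cite{jordan}. None of these works allows a common shock.

The growth of the state under common shocks is familiar in macroeconomics \cite{ks} and in mean-field games \cite{cdl}. Algorithms there work on the tree of shock histories \cite{perrin} or on finite approximations of the space of distributions \cite{bbk}. Subsampling a population has been used for cooperative problems \cite{anand}. Quasi-polynomial algorithms for partially observed models rest on observability or filter stability \cite{gmr,liu,jordan}, under which a short window of observations suffices. We assume neither, and the relevant shocks may lie a full mixing time in the past. When the whole state is public, correlated equilibria can be approximated in polynomial time for a fixed number of players \cite{nfce}.

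Several of our tools come from earlier work. Sampling logarithmically many plays goes back to \cite{lmm}, and fixing a simulator's random seeds to \cite{pegasus}. Running mirror descent on a simple set while querying the true set only through linear optimization is an idea of \cite{cjn}. Infeasible iterates are used for online learning in \cite{garber}. The reduction from swap regret to external regret is that of \cite{dagan,peng}. Our use of an extrapolated point under variational stability is modeled on \cite{minty}. The lower bounds use the majority random access code \cite{rac}, the sum-check protocol \cite{lfkn}, and fingerprints from streaming verification \cite{ccm,cty}.

\subsection{Contributions and Organization}

Let $m$ bound each player's number of state-action pairs. The results below concern uniformly mixing chains that are independent given the shock. In the first three, neither policies nor deviations use realized payoffs.
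\begin{itemize}
\item For arbitrary rewards and fixed $\epsilon$, we compute $\epsilon$-coarse correlated and $\epsilon$-correlated equilibria in quasi-polynomial time (Theorem \ref{thm:main}). Apart from a clock, the policies store $\poly(n,\log m)$ bits, regardless of the mixing time and the number of shock values. Deviations may have unlimited memory.
\item Under variational stability, with no monotonicity or uniqueness requirement, the same holds for $\epsilon$-NE (Theorem \ref{thm:vs}).
\item Some games require $\Omega(\epsilon^{-2}\log^2m)$ bits, and under the randomized exponential time hypothesis no polynomial-time algorithm exists at constant accuracy (Theorem \ref{thm:lower}). For two-player zero-sum games, Proposition \ref{prop:zs} attains the memory bound and nearly attains the time bound.
\item If deviations may use realized payoffs, then under the same hypothesis there is no quasi-polynomial algorithm, even without shocks (Theorem \ref{thm:payoff}).
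\end{itemize}
Our algorithms are not payoff-based learning rules. Each player uses her own kernel, her own reward function and the kernel of the shock, and the players exchange simulated trajectories before play. We do not obtain Nash equilibria for arbitrary rewards.

Section \ref{sec:form} states the model, and Section \ref{sec:dual} gives its dual form. Section \ref{sec:alg} constructs a no-regret learner. Sections \ref{sec:ce} and \ref{sec:ne} apply it to arbitrary and to variationally stable games. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} lists open questions. Deferred proofs are in Appendices A and B.

\section{Problem Formulation}\label{sec:form}

A game with $n\ge2$ players consists of the following.
\begin{itemize}
\item A finite set $Z$ of public shocks, with transition matrix $Q$.
\item For each player $i$, finite sets $S_i$ of states and $A_i$ of actions. We write $B_i=S_i\times A_i$, $B_{-i}=\prod_{j\ne i}B_j$ and $m=\max\{2,\max_i|B_i|\}$.
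\item For each player $i$, a kernel $P_i(s_i'|z,s_i,a_i)$ and a reward function $r_i:Z\times\prod_jB_j\to[0,1]$. We extend $r_i$ to distributions by taking expectations.
\end{itemize}
Play starts from a given $(z^1,s^1)$. At time $t$, player $i$ sees $z^t$ and $s_i^t$, and then chooses $a_i^t$.

\begin{assumption}\label{ass:ind}
The next shock and states have law $Q(z'|z)\prod_iP_i(s_i'|z,s_i,a_i)$.
\end{assumption}

\begin{assumption}\label{ass:mix}
There is a known $\tau\ge1$ such that for every $i$, every $z$, and every rule $\pi:S_i\to\Delta(A_i)$, the induced transition matrix $P^\pi_{i,z}$ on $S_i$ satisfies
\[
\|(\nu-\nu')P^\pi_{i,z}\|_1\le e^{-1/\tau}\|\nu-\nu'\|_1\qquad\forall\nu,\nu'\in\Delta(S_i).
\]
\end{assumption}

For $|Z|=1$ these are Assumptions 1 and 2 of \cite{qin}. Nothing is assumed about $Q$.

\begin{definition}
A policy of player $i$ is \emph{admissible} if $a_i^t$ depends only on $z^1,\ldots,z^t$, on her own states and actions so far, and on private randomness. It is \emph{payoff-dependent} if it may also depend on her past rewards. It \emph{uses $\mu$ bits} if it has a register with at most $2^\mu$ values such that the action and the next register value are drawn from a law depending only on $t$, $z^t$, $s_i^t$ and the current register value.
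\end{definition}

Policies are admissible unless stated otherwise. The payoff of player $i$ is
\[
V_i(\pi)=\liminf_{T\to\infty}\frac1T\,\E\sum_{t=1}^Tr_i(z^t,s^t,a^t).
\]

\begin{definition}
A finitely supported distribution over policy profiles is an \emph{$\epsilon$-correlated equilibrium} ($\epsilon$-CE) if $\E[V_i(\phi(\pi_i),\pi_{-i})-V_i(\pi)]\le\epsilon$ for every $i$ and every map $\phi$ from policies to policies. It is an \emph{$\epsilon$-coarse correlated equilibrium} ($\epsilon$-CCE) if this holds for constant maps. A single profile with this property is an \emph{$\epsilon$-NE}.
\end{definition}

To \emph{compute} an $\epsilon$-equilibrium means to output it together with the players' expected payoffs to within $\epsilon$. The game is given by explicit tables, and our upper bounds count arithmetic operations.

\section{A Dual Formulation and Preliminaries}\label{sec:dual}

The three lemmas of this section are proved in Appendix A.

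\subsection{Conditional Occupancy Measures}

We cut time into blocks of length $H$. Let $\nu$ be the Ces\`aro limit of the laws of $z^1,z^{H+1},z^{2H+1},\ldots$, which exists for every finite chain and is computable by linear algebra. A \emph{node} is a sequence $u=(z^1,\ldots,z^t)$ with $t\le H$, where time is now counted within a block. We write $\E_u$ for expectation when $t$ is uniform in $[H]$ and the shocks follow $Q$ from $z^1\sim\nu$. For vector-valued functions on nodes, $\la f,x\ra=\E_u[f(u)\cdot x(u)]$.

Fix a reference state $s_i^\circ$. An $H$-step policy started at $s_i^\circ$ has a \emph{conditional occupancy measure} $x_i$, where $x_i(u)\in\Delta(B_i)$ is the law of $(s_i^t,a_i^t)$ when the shocks are $u$. These measures form a polytope $X_i$, whose dimension can be exponential in $H$. For a function $\eta$ from nodes to $\Delta(B_{-i})$, put
\[
v_i(\eta)(u)=\big(r_i(z^t,b_i,\eta(u))\big)_{b_i\in B_i}.
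\]
A profile $x_{-i}$ is identified with its product measure at each node. The \emph{block game} has strategy sets $X_i$ and payoffs $U_i(x)=\la v_i(x_{-i}),x_i\ra$.

A \emph{plan} assigns an action to each pair $(u,s_i)$. In the original game it is played anew in every block. A \emph{mixed plan} is a finite mixture of plans, one of which is drawn privately at the outset. We use the same symbol for a mixed plan and its element of $X_i$.

\begin{lemma}\label{lem:block}
Let Assumptions \ref{ass:ind} and \ref{ass:mix} hold, and put $\kappa=2n\tau/H$.

(a) Every profile $y$ of mixed plans satisfies $|V_i(y)-U_i(y)|\le\kappa$.

(b) For every admissible $\pi_i$ there is $x_i\in X_i$ such that $V_i(\pi_i,y_{-i})\le U_i(x_i,y_{-i})+\kappa$ for all profiles $y_{-i}$ of mixed plans.
\end{lemma}

\subsection{Sketches and Particles}

\begin{definition}
A \emph{sketch} of size $M$ is a sequence $c^1,\ldots,c^H$ with values in a set of size $M$, where $c^1$ is fixed and $c^{t+1}=\Gamma_t(c^t,z^t)$ for given tables $\Gamma_t$. A function on nodes, or a plan, is \emph{readable} if it depends on $u$ only through $(t,z^t,c^t)$.
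\end{definition}

A readable plan uses $\log_2M$ bits and depends on time only modulo $H$. Our algorithms start from the sketch of size one and use two operations.

\begin{lemma}\label{lem:ops}
Given a sketch of size $M$, each of the following takes time $M\,\poly(H,|Z|,m)$.

(a) \emph{Best response.} For a readable $\lambda$, find a readable plan maximizing $\la\lambda,x\ra$ over all of $X_i$.

(b) \emph{Particle.} For a mixture $y$ of readable plans of player $i$, draw an extension of the sketch, of size at most $Mm$, and a function $\hat y$ readable from it, such that at every node $\hat y(u)$ is a point mass on $B_i$ with expectation $y(u)$.
\end{lemma}

A particle is a simulated copy of a player with frozen random seeds. Once drawn, it is a deterministic function of the shock history. It is drawn after its plan has been fixed and can influence only later plans, so it is unbiased however long the block is. The memory of the final policies is about $\log_2m$ times the number of particles. Our task is therefore to reach equilibrium with a number of particles that does not depend on $H$.

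\subsection{Exponential Weights at Every Node}

Given gains $\hat g^1,\ldots,\hat g^N$ with $\hat g^k(u)\in[-1,1]^J$, \emph{Hedge} chooses at each node the distribution
\[
p_j^k(u)\propto\exp\Big(\sqrt{2\ln J/N}\;\sum_{l<k}\hat g^l_j(u)\Big),\qquad j\in[J].
\]
If the gains are readable then so is $p^k$, so Hedge costs no memory.

\begin{lemma}\label{lem:hedge}
(a) Let $(\hat g^k)$ be adapted to a filtration $(\mathcal F_k)$, and let $g^k=\E[\hat g^k|\mathcal F_{k-1}]$. Except with probability $Je^{-\delta^2N/25}$,
\[
\E_u\max_{j\in[J]}\frac1N\sum_{k=1}^N\big(g_j^k(u)-p^k(u)\cdot g^k(u)\big)\le\delta.
\]
(b) Let $\hat v$ be the average of $N$ independent random functions from nodes to $[0,1]^J$ with mean $v$. Except with probability $2Je^{-2\delta^2N}$, we have $\E_u\|\hat v(u)-v(u)\|_\infty\le\delta$.
\end{lemma}

\section{A No-Regret Algorithm with Few Particles}\label{sec:alg}

Mirror descent on $X_i$ would need a projection onto a polytope of exponential dimension. Algorithm \ref{alg:main} avoids this. It keeps a \emph{target} $\xi^k(u)\in\Delta(B_i)$ that ignores the dynamics. In each episode it best responds to a sequence of \emph{forecasts} of the opponents. The forecasts shift toward the opponent profiles against which the target does better than these responses. All operations on functions are carried out at every $(t,z^t,c^t)$.

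\begin{algorithm}[h]
\caption{A Learner for Player $i$ with $K$ Episodes}\label{alg:main}
{\bf For} $k=1,\ldots,K$:
\begin{itemize}
\item Let $\xi^k$ be the Hedge distribution on $B_i$ for the gains $\hat g^1,\ldots,\hat g^{k-1}$.
\item Start a new Hedge on $B_{-i}$. {\bf For} $l=1,\ldots,nK$:
\begin{itemize}
\item let $\eta^{k,l}$ be its current distribution, and put $\lambda^{k,l}=v_i(\eta^{k,l})$;
\item compute a best response $x^{k,l}$ to $\lambda^{k,l}$, and draw a particle $\hat x^{k,l}$ of it;
\item give each $b_{-i}$ the gain $r_i(z^t,\xi^k,b_{-i})-r_i(z^t,\hat x^{k,l},b_{-i})$.
\end{itemize}
\item Output the mixed plan $y^k=\frac1{nK}\sum_lx^{k,l}$, and put $\bar\lambda^k=\frac1{nK}\sum_l\lambda^{k,l}$.
\item Receive as feedback a profile $\hat b^k$ of freshly drawn particles of the opponents. Put $\hat g^k=v_i(\hat b^k)-\bar\lambda^k$.
\end{itemize}
\end{algorithm}

Let $w^k$ be the conditional expectation of $v_i(\hat b^k)$ given everything drawn before that feedback. The law of the feedback may depend on all earlier draws.

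\begin{lemma}\label{lem:regret}
Except with probability $(K+1)me^{-\delta^2K/25}$,
\[
\max_{x\in X_i}\frac1K\sum_{k=1}^K\la w^k,x-y^k\ra\le2\delta.
\]
\end{lemma}

\begin{proof}
We may assume $me^{-\delta^2K/25}\le1$. For every $x\in X_i$,
\[
\la w^k,x-x^{k,l}\ra=
\underbrace{\la w^k-\lambda^{k,l},x-\xi^k\ra}_{\text{Target}}
+\underbrace{\la w^k-\lambda^{k,l},\xi^k-x^{k,l}\ra}_{\text{Forecast}}
+\underbrace{\la\lambda^{k,l},x-x^{k,l}\ra}_{\text{Response}}.
\]
We average over $k$ and $l$. The Response term is nonpositive by Lemma \ref{lem:ops}(a).

For the Forecast term, fix $k$. The gain of $b_{-i}$ in step $l$ has conditional mean $v_i(b_{-i})\cdot(\xi^k-x^{k,l})$, and the average of these means under $\eta^{k,l}$ is $\lambda^{k,l}\cdot(\xi^k-x^{k,l})$. At every node, $w^k$ is a convex combination of the vectors $v_i(b_{-i})$, with weights that do not depend on $l$. Lemma \ref{lem:hedge}(a) takes its maximum at each node, so it covers this combination although the weights are determined later. The average over $l$ is thus at most $\delta$, except with probability $m^ne^{-\delta^2nK/25}\le me^{-\delta^2K/25}$.

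The Target term averages to $\frac1K\sum_k\la w^k-\bar\lambda^k,x-\xi^k\ra$. Here $w^k-\bar\lambda^k$ is the conditional mean of $\hat g^k$, and $x(u)\in\Delta(B_i)$. By Lemma \ref{lem:hedge}(a), this average is at most $\delta$ for all $x$ at once, except with probability $me^{-\delta^2K/25}$. A union bound finishes the proof.
\end{proof}

\section{Quasi-Polynomial Convergence for Arbitrary Rewards}\label{sec:ce}

For $\epsilon,\gamma\in(0,1)$, write $\Lambda=\ln\frac{2nm}{\epsilon\gamma}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:ind} and \ref{ass:mix} hold. With probability at least $1-\gamma$, one can compute, against all admissible deviations,

(a) an $\epsilon$-CCE supported on deterministic policies that use $\mu=O(n^2\Lambda^3/\epsilon^4)$ bits;

(b) an $\epsilon$-CE supported on deterministic policies that use $\mu=n^2(\Lambda/\epsilon)^{O(1/\epsilon)}$ bits.

\noindent In each case the running time is $2^{O(\mu)}\poly(\tau,|Z|)$.
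\end{theorem}

Players with $|B_i|=1$ can be deleted, after which the reward tables have at least $\max\{2^n,m\}$ entries. For fixed $\epsilon$ and $\gamma$, the factor $2^{O(\mu)}$ is therefore quasi-polynomial in the input size, even when $n$ grows.

\begin{proof}
Take $H=\lceil8n\tau/\epsilon\rceil$ and $\delta=\epsilon/8$, so that $2\kappa\le\epsilon/2$. By Lemma \ref{lem:block}, it suffices to bound the gain from deviating in the block game by $\epsilon/2$.

(a) All players run Algorithm \ref{alg:main} on a common sketch. When the outputs $y_1^k,\ldots,y_n^k$ are ready, one fresh particle of each is drawn, and these serve as feedback. They are conditionally independent, so $w_i^k=v_i(y_{-i}^k)$. For a suitable $K=O(\Lambda/\epsilon^2)$, Lemma \ref{lem:regret} gives, with probability at least $1-\gamma$,
\[
\max_{x_i\in X_i}\frac1K\sum_{k=1}^K\big[U_i(x_i,y_{-i}^k)-U_i(y^k)\big]\le2\delta\qquad\forall i.
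\]
The CCE draws $k$ uniformly and then draws one plan from each $y_i^k$ independently. There are $nK(nK+1)$ particles, which gives the bound on $\mu$.

(b) We stack learners as in \cite{dagan,peng}. Let $d=\lceil4/\epsilon\rceil$, and run $K^d$ rounds. Each player has one active learner at each level $h\in[d]$. At level $h$ an episode lasts $K^{h-1}$ rounds, and a new learner starts every $K^h$ rounds. A learner computes its output when its episode begins. Let $\bar y_i^\rho$ be the uniform mixture of player $i$'s $d$ outputs in round $\rho$. When an episode ends, a round $\rho$ is drawn uniformly from it, and the learner receives fresh particles of $\bar y_{-i}^\rho$. Its $w^k$ is thus the average of $v_i(\bar y_{-i}^\rho)$ over the episode.

There are at most $2nK^{d-1}$ learners. For a suitable $K=O(\Lambda/\epsilon^3)$, all of them satisfy Lemma \ref{lem:regret} with probability at least $1-\gamma$.

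The CE draws a uniform round $\rho$. Independently for each player, it then draws a uniform level and recommends a plan drawn from that level's current output. Fix $i$. For $0\le h\le d$, divide the rounds into consecutive intervals $I$ of length $K^h$, and let $R_h\in[0,1]$ be the average over these intervals of
\[
\max_{x_i\in X_i}\frac1{|I|}\sum_{\rho\in I}U_i(x_i,\bar y_{-i}^\rho).
\]
Given that her level is $h$, obedience earns player $i$ at least $R_h-2\delta$ by Lemma \ref{lem:regret}. Now let a deviator learn her level and its current episode in addition to her plan. Given this information, $\rho$ is uniform in the episode, so she earns at most $R_{h-1}$ on average. Her gain is at most
\[
\frac1d\sum_{h=1}^d(R_{h-1}-R_h)+2\delta\le\frac1d+2\delta\le\frac\epsilon2.
\]
There are $O(n^2K^{d+1})$ particles, which gives the bound on $\mu$.

In both parts the sketch has size at most $2^\mu$, and there are $\poly(\mu)$ table operations, each costing $2^\mu m^{O(n)}\poly(H,|Z|)$. The output is supported on $2^{O(\mu)}$ profiles of plans. The payoffs $U_i$ of each profile are found by a forward recursion on $(t,z^t,c^t,s^t)$.
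\end{proof}

Assumption \ref{ass:mix} enters only through Lemma \ref{lem:block}. Theorem \ref{thm:main} therefore also holds without mixing for the average reward over any finite horizon $H$, with $H$ in place of $\tau$. Exact kernels are not needed either. If every row of each $P_i$ is replaced by an estimate within total variation $\theta$, a coupling shows that the block payoffs of any policies change by at most $nH\theta$. The accuracy in Theorem \ref{thm:main} then worsens by at most $2nH\theta$.

\section{Convergence to an $\epsilon$-Nash Equilibrium Policy}\label{sec:ne}

We use a weak form of the variational stability condition of \cite{mz,qin}. It requires neither strict inequality nor a unique equilibrium.

\begin{assumption}\label{ass:vs}
For every $\theta>0$ there is an admissible profile $\pi^*$ with $\sum_i[V_i(\pi_i^*,\pi_{-i})-V_i(\pi)]\ge-\theta$ for all admissible profiles $\pi$.
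\end{assumption}

\begin{theorem}\label{thm:vs}
Let Assumptions \ref{ass:ind}, \ref{ass:mix} and \ref{ass:vs} hold. With probability at least $1-\gamma$, one can compute an $\epsilon$-NE whose policies use $\mu=\poly(n/\epsilon)\Lambda^3$ bits, in time $2^{O(\mu)}\poly(\tau,|Z|)$.
\end{theorem}

\begin{proof}
Put $\alpha=\epsilon/(16n^2)$ and $\delta=\alpha\epsilon/(40n)$, and take $H=\lceil2n\tau/\delta\rceil$, so that $\kappa\le\delta$. Assumption \ref{ass:vs} with $\theta=n\delta$ and Lemma \ref{lem:block} give $x^*\in\prod_iX_i$ such that
\begin{equation}\label{eq:minty}
\sum_i\la v_i(y_{-i}),x_i^*-y_i\ra\ge-3n\delta\qquad\text{for every profile $y$ of mixed plans.}
\end{equation}

Each player runs Algorithm \ref{alg:main}, with feedback formed as follows. Draw $K$ independent profiles of particles of $y^k$, and let $\hat v_i^k$ be the average of $v_i$ over them. Compute a best response $\beta_i^k$ to $\hat v_i^k$ and the number $G_i^k=\la\hat v_i^k,\beta_i^k-y_i^k\ra\ge0$. The feedback consists of fresh particles of
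\[
\tilde y_i^k=(1-\alpha)y_i^k+\alpha\beta_i^k,
\]
so that $w_i^k=v_i(\tilde y_{-i}^k)$. For a suitable $K=O(\Lambda/\delta^2)$, with probability at least $1-\gamma$, Lemma \ref{lem:regret} holds for all players and Lemma \ref{lem:hedge}(b) gives $\E_u\|\hat v_i^k-v_i(y_{-i}^k)\|_\infty\le\delta$ for all $i,k$. We work on this event.

At every node $\|w_i^k-v_i(y_{-i}^k)\|_\infty\le n\alpha$. Hence $\la w_i^k,\beta_i^k-y_i^k\ra\ge G_i^k-2\delta-2n\alpha$. Applying \eqref{eq:minty} to $\tilde y^k$,
\begin{align*}
\sum_i\la w_i^k,x_i^*-y_i^k\ra
&=\sum_i\la w_i^k,x_i^*-\tilde y_i^k\ra+\alpha\sum_i\la w_i^k,\beta_i^k-y_i^k\ra\\
&\ge-3n\delta+\alpha\Big(\sum_iG_i^k-2n\delta-2n^2\alpha\Big).
\end{align*}
By Lemma \ref{lem:regret}, the left side averages to at most $2n\delta$. Therefore
\[
\frac1K\sum_k\sum_iG_i^k\le\frac{5n\delta}\alpha+2n\delta+2n^2\alpha\le\frac{3\epsilon}8.
\]
Output the profile $y^k$ with the smallest $\sum_iG_i^k$. A deviation gains at most $G_i^k+2\delta$ in the block game, and so at most $3\epsilon/8+4\delta\le\epsilon$ in the original game. There are $O(n^2K^2)$ particles, and storing the privately drawn plan takes $\log_2(nK)$ further bits. The time bound follows as in Theorem \ref{thm:main}.
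\end{proof}

In a zero-sum game, each player's target can serve as the other's forecast. This is the decomposition of \cite{cjn} applied at each node. It removes the inner loop and will show that the lower bounds below are essentially sharp.

\begin{proposition}\label{prop:zs}
Let Assumptions \ref{ass:ind} and \ref{ass:mix} hold, with $n=2$ and $r_1+r_2=1$. With probability at least $1-\gamma$, one can compute an $\epsilon$-NE whose policies use $\mu=O(\epsilon^{-2}\log m\log(m/\gamma))$ bits, in time $2^{O(\mu)}\poly(\tau,|Z|)$.
\end{proposition}

\begin{proof}
Take $H$ and $\delta$ as in Theorem \ref{thm:main}, and extend $U=U_1$ bilinearly. In round $k$, let $\xi^k$ and $\eta^k$ be Hedge distributions on $B_1$ and $B_2$. Let $x^k$ maximize $U(\cdot,\eta^k)$ on $X_1$, let $y^k$ minimize $U(\xi^k,\cdot)$ on $X_2$, and draw one particle of each. Give $b_1$ the gain $r_1(z^t,b_1,\hat y^k)-r_1(z^t,b_1,\eta^k)$, and give $b_2$ the gain $r_1(z^t,\xi^k,b_2)-r_1(z^t,\hat x^k,b_2)$. For all $x\in X_1$ and $y\in X_2$,
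\[
U(x,y^k)-U(x^k,y)=U(x-\xi^k,y^k-\eta^k)+U(\xi^k-x^k,y-\eta^k)+U(x-x^k,\eta^k)+U(\xi^k,y^k-y).
\]
The last two terms are nonpositive. By Lemma \ref{lem:hedge}(a), with probability at least $1-\gamma$, each of the first two averages to at most $\delta$ over $K=O(\epsilon^{-2}\log(m/\gamma))$ rounds. The uniform mixtures of the $x^k$ and of the $y^k$ then form a $2\delta$-NE of the block game, built from $2K$ particles. Now apply Lemma \ref{lem:block}.
\end{proof}

\section{Lower Bounds on Memory and Time}\label{sec:lower}

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm decides 3SAT on $v$ variables in time $O(2^{cv})$. Every $\epsilon$-NE and every $\epsilon$-CE is an $\epsilon$-CCE, so the following bounds apply to all three notions.

\begin{theorem}\label{thm:lower}
Consider two-player zero-sum games that satisfy Assumptions \ref{ass:ind} and \ref{ass:mix}.

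(a) For each $\epsilon\le1/10$ there are such games, with $m$ arbitrarily large, in which every $\epsilon$-CCE contains a policy that needs $\Omega(\epsilon^{-2}\log^2m)$ bits.

(b) Under rETH, no bounded-error algorithm computes a $\frac14$-CCE of every such game in time $m^{o(\log m/(\log\log m)^2)}\poly(\tau,|Z|)$.
\end{theorem}

The information sets in \cite{qin} include realized payoffs, while the analysis there and in \cite{etesami26} concerns stationary deviations. The next theorem shows that excluding payoff-dependent deviations is unavoidable, both in that model and in ours.

\begin{theorem}\label{thm:payoff}
Consider two-player zero-sum games with $|Z|=1$ that satisfy Assumptions \ref{ass:ind} and \ref{ass:mix}, and allow payoff-dependent policies and deviations. If a bounded-error algorithm computes a $\frac14$-CCE of every such game in time $2^{\poly(\log m)}\poly(\tau)$, then 3SAT has a randomized quasi-polynomial algorithm. In particular, rETH fails.
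\end{theorem}

The proofs use \emph{experiments}. An experiment runs two chains for $T$ steps from fixed states, with kernels that may depend on time. Player 2 has a single action, and player 1 wins if the final pair of states lies in a given set. In a \emph{shock experiment}, the kernels depend on shocks that are independent over time, and player 1 sees each shock before acting. In a \emph{signal experiment} there are no shocks, and after acting she is shown a symbol determined by player 2's current state. The \emph{size} of an experiment is the largest of $T$ and the numbers of shock values and state-action pairs. The next three lemmas are proved in Appendix B.

\begin{lemma}\label{lem:embed}
Let $\epsilon'\in(0,1)$. An experiment of size $\sigma$ can be turned in polynomial time into a zero-sum game satisfying Assumptions \ref{ass:ind} and \ref{ass:mix}, with $m,|Z|=O(\sigma^2)$ and $\tau=100T/\epsilon'$, in which player 2 has a single action and the following holds.

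(a) For a shock experiment, a strategy that wins with probability $p$ yields a policy earning at least $0.9p-\epsilon'$. If all $\mu$-bit strategies win with probability at most $p$, then all $\mu$-bit policies earn at most $0.9p+\epsilon'$. The case of unlimited memory is included.

(b) For a signal experiment, $|Z|=1$. If the best winning probability is $p$, every payoff-dependent policy earns at most $p+\epsilon'+0.01$. If $p=1$, one of them earns at least $0.89(1-\epsilon')$.
\end{lemma}

\begin{lemma}\label{lem:memory}
For odd $N$ and $L\ge\max\{N,4\}$, there are a shock experiment of size $2^{\Theta(L)}$ and a number $\rho\ge1/(3\sqrt N)$ such that player 1 can win with probability $\frac12+\rho$, but with at most $NL^2/4$ bits she wins with probability at most $\frac12+\frac\rho2$.
\end{lemma}

\begin{lemma}\label{lem:sat}
Let $\varphi$ be a CNF formula in $v=2^d$ variables, with $d\ge2$ even, in which each variable occurs at most three times. Let $q=\poly(v)$ be a prime with $q\ge1000vd$. One can construct a shock experiment of size $2^{O(\sqrt v\log v)}$ and a signal experiment of size $2^{O(\log^2v)}$, each with $T=O(v)$ and in time polynomial in its size, with the following property. If $q$ divides the number of satisfying assignments, player 1 can win with certainty. Otherwise she wins with probability at most $0.01$.
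\end{lemma}

\medskip
\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:payoff}]
Since player 2 has a single action, player 1's expected payoff in any $\epsilon$-CCE is within $\epsilon$ of her optimum.

For Theorem \ref{thm:lower}(a), let $N$ be the largest odd integer not exceeding $(10\epsilon)^{-2}$. Apply Lemmas \ref{lem:memory} and \ref{lem:embed} with $\epsilon'=\epsilon/8$. A policy with at most $NL^2/4$ bits falls short of the optimum by at least
\[
0.45\rho-2\epsilon'\ge1.5\epsilon-0.25\epsilon>\epsilon.
\]
The claim follows because $N=\Theta(\epsilon^{-2})$ and $\log m=\Theta(L)$.

For the time bounds, we use formulas as in Lemma \ref{lem:sat}. Their satisfiability problem is NP-complete. Under rETH it has no $2^{o(v)}$-time algorithm: the sparsification lemma \cite{ipz} reduces 3SAT to instances with linearly many clauses, and replacing occurrences by copies of variables keeps the size linear.

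A positive integer that is at most $2^v$ has at most $v$ prime factors. So $\varphi$ is unsatisfiable exactly when each of the first $v+1$ primes $q\ge1000vd$ divides its number of satisfying assignments. These primes are $\poly(v)$. For each of them, Lemmas \ref{lem:sat} and \ref{lem:embed} with $\epsilon'=0.01$ give a game whose optimum is at least $0.88$ if $q$ divides this number, and at most $0.03$ otherwise. The payoff reported with a $\frac14$-CCE is at least $0.38$ in the first case and at most $0.28$ in the second. Thus $v+1$ calls, each repeated to reduce its error, decide $\varphi$.

For shock experiments, $\log m$ and $\log|Z|$ are $O(\sqrt v\log v)$, so the running time excluded in Theorem \ref{thm:lower}(b) would be $2^{o(v)}$. For signal experiments, $\log m=O(\log^2v)$, which gives Theorem \ref{thm:payoff}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For uniformly mixing private chains and fixed accuracy, the cost of computing a coarse correlated equilibrium depends on what players can observe about each other. With independent chains and stationary deviations it is polynomial. With a public shock it is quasi-polynomial for all rewards, and under rETH it is not polynomial. With payoff-dependent deviations it is not even quasi-polynomial under rETH. The upper bound extends to correlated equilibria, and to Nash equilibria of variationally stable games.

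Three questions remain open. We do not know whether $\epsilon$-NE with polylogarithmic memory exist for arbitrary rewards. For general-sum CCE, there is a gap between $\log^2m$ and $\log^3m$ bits. It is also unclear how much of the exchange of particles can be removed.

\section*{Appendix A: Proofs of the Lemmas in Section \ref{sec:dual}}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Under admissible policies, the players' trajectories are independent given the shocks. Fix a block and the sequence $\omega$ of shocks before it. Let $x_j^\omega(u)$ be the law of player $j$'s state and action given the shocks $(\omega,u)$.

Suppose that $j$ follows a mixed plan $y_j$. Along fixed shocks, each of its plans chooses the action from the current state. By Assumption \ref{ass:mix}, $x_j^\omega(u)$ is within total variation $e^{-(t-1)/\tau}$ of $y_j(u)$, whatever her state at the start of the block.

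For a general policy $\pi_i$, define the rule $\pi^\omega(a|u,s)\propto x_i^\omega(u)(s,a)$, arbitrarily at states of probability zero. By induction on $t$, this rule reproduces $x_i^\omega$ when started from her actual initial law in the block. Started from $s_i^\circ$, it gives some $\tilde x^\omega\in X_i$, which is again within $e^{-(t-1)/\tau}$ of $x_i^\omega$ at each node.

Since $\sum_{t\ge1}e^{-(t-1)/\tau}\le1+\tau\le2\tau$, replacing $(x_j^\omega)_j$ by $(\tilde x^\omega,y_{-i})$ changes the expected average reward in the block by at most $\kappa$. Given the first shock of a block, its remaining shocks are independent of $\omega$. Average $\tilde x^\omega$ over $\omega$ and over the first $N$ blocks, conditionally on that first shock. The result $x^N$ lies in $X_i$, because a policy may randomize after seeing the first shock, and it does not depend on $y_{-i}$. The average law of the first shock tends to $\nu$. Hence the expected average reward over $N$ blocks is within $\kappa+o(1)$ of $U_i(x^N,y_{-i})$.

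Any limit point of $(x^N)$ proves (b). If $i$ follows a mixed plan $y_i$, we may take $\tilde x^\omega=y_i$. An incomplete last block is negligible, so this proves (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ops}]
(a) The triple $(z^t,c^t,s_i^t)$ is the state of a finite-horizon Markov decision process with rewards $\lambda$. Its history-dependent policies are exactly the $H$-step policies that define $X_i$. Backward induction gives an optimal deterministic Markov policy, which is a readable plan.

(b) Draw a plan $\pi$ from the mixture and independent uniform numbers $\omega_1,\ldots,\omega_H\in[0,1]$. Put $\hat s^1=s_i^\circ$ and $\hat a^t=\pi(t,z^t,c^t,\hat s^t)$. Let $\hat s^{t+1}$ be the $\omega_t$-quantile of $P_i(\cdot|z^t,\hat s^t,\hat a^t)$ in a fixed ordering of $S_i$. With the draws written into the tables, $(c^t,\hat s^t)$ is a sketch of size $M|S_i|$. Let $\hat y(u)$ be the point mass at $(\hat s^t,\hat a^t)$. For each fixed $u$, the construction simulates the plan exactly, so $\E\hat y(u)=y(u)$.
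\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hedge}]
(a) We may assume $\ln J\le\delta^2N/25$. At every node, the regret of Hedge on the gains $\hat g^k$ is at most $\sqrt{2N\ln J}\le\sqrt2\,\delta N/5$ \cite[Theorem 2.2]{cbl}. The regret on the means exceeds this by at most $\max_jD_j(u)$, where
\[
D_j(u)=\sum_k(e_j-p^k(u))\cdot(g^k(u)-\hat g^k(u))
\]
and $e_j$ is the $j$th unit vector. The summands are martingale differences with conditional range at most $4$. By Jensen's inequality and Hoeffding's lemma, for $\theta>0$,
\[
\E\exp\big(\theta\,\E_u\max_jD_j(u)\big)\le\E_u\sum_j\E e^{\theta D_j(u)}\le Je^{2\theta^2N}.
\]
So $\E_u\max_jD_j>a$ with probability at most $Je^{-a^2/(8N)}$. Take $a=\sqrt8\,\delta N/5$ and use $\sqrt2+\sqrt8<5$.

(b) Apply the same Jensen bound to the $2J$ variables $\pm(\hat v_j(u)-v_j(u))$, each of which has moment generating function at most $e^{\theta^2/(8N)}$.
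\end{proof}

\section*{Appendix B: Proofs of the Lemmas for Theorems \ref{thm:lower} and \ref{thm:payoff}}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
The game runs in cycles of $10T$ steps. The experiment occupies the first $T$ steps. The final states are then held for $9T$ steps, after which the chains return to their initial states. In addition, at every step each chain independently suffers a \emph{fault} with probability $\theta=\epsilon'/(100T)$ and moves to a uniform state. This gives Assumption \ref{ass:mix} with $\tau=1/\theta$. Any $30T$ consecutive steps are free of faults with probability at least $1-\epsilon'$. We set $r_2=1-r_1$.

(a) The shock includes the position in the cycle. Player 1 receives $1$ in each holding step if the states are winning, and $0$ at all other times. Condition on there being no fault from the transition into a cycle until its end. Her behavior in that cycle is then a strategy for the experiment, with the same memory and with an initial register independent of the cycle's randomness. So the expected average reward in the cycle is within $\epsilon'$ of $0.9$ times that strategy's winning probability. Both claims follow.

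(b) Each chain carries its own clock, and player 1 has an extra action that restarts her cycle. Her reward is the sum of two parts. The first is $0.99$ if the clocks agree, lie in the holding phase, and the states are winning, and it is $0$ otherwise. The second is a number in $[0,0.01]$ that encodes player 2's clock and symbol injectively. Thus her reward reveals these two items, and nothing else while player 2's experiment is running.

Fix a time $t>10T$ and condition on no fault in the preceding $10T$ transitions. If the first part is paid at time $t$, then both chains began their current cycle together and she won that run of the experiment. This has probability at most $p$, which gives the upper bound.

For the lower bound, she restarts whenever her last reward shows that player 2 is about to begin a cycle, and she then follows the winning strategy. In $30T$ steps without faults, she is synchronized before the last $10T$ begin and is paid in $9T$ of them. She thus earns at least $0.99\cdot0.9\,(1-\epsilon')$.
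\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
Player 2 first draws $h\in\{0,1\}^L$ and $\sigma\in\{0,1\}^N$ uniformly. The shocks then reveal independent uniform strings $W_{j,l}\in\{0,1\}^L$, for $j\in[L]$ and $l\in[N]$ in lexicographic order. Using one counter, player 2 computes and stores the $L$ bits
\[
y_j=\text{majority of }(\sigma_l\oplus h\cdot W_{j,l})_{l\in[N]},
\]
with inner products modulo $2$. The last shock is a uniform pair $(j,l)$, which player 2 stores. Player 1, whose state has been constant so far, answers with $w\in\{0,1\}^L$ and stores it. She wins if $\sigma_l\oplus h\cdot w=y_j$. The size is $2^{\Theta(L)}$.

Given the shocks and $w$, the bits $Y_{l'}=\sigma_{l'}\oplus h\cdot W_{j,l'}$ are independent, uniform, and independent of $h$. She wins when $Y_l\oplus h\cdot(w\oplus W_{j,l})$ equals their majority. If $w\ne W_{j,l}$, this has probability exactly $\frac12$. If $w=W_{j,l}$, it has probability $\frac12+\rho$, where
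\[
\rho=2^{-N}\binom{N-1}{(N-1)/2}\ge\frac1{3\sqrt N}.
\]
With full memory she always answers correctly. With $\mu$ bits, let $C$ be her register just before the last shock. The strings are independent, so $\sum_{j,l}I(W_{j,l};C)\le\mu$. By Fano's inequality she answers correctly with probability at most $(\frac\mu{NL}+1)/L$. This is at most $\frac12$ when $\mu\le NL^2/4$ and $L\ge4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sat}]
Let $F=\prod_C\big(1-\prod_{\ell\in C}(1-\ell)\big)$ over $\F_q$, where $C$ ranges over the clauses and each literal $\ell$ is $X_j$ or $1-X_j$. This polynomial has degree at most $3$ in each variable, and its sum over $\{0,1\}^v$ is the number of satisfying assignments modulo $q$. Player 1 will run the sum-check protocol for the statement that the sum is zero, with her own chain as verifier. The challenges $W_1,\ldots,W_v$ are uniform in $\F_q$. They are shocks in the shock experiment, and symbols generated by player 2 in the signal experiment. Her chain cannot store them, so she declares them when they are needed, and all declarations are folded into one claim.

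\emph{Declarations.} Identify $[v]$ with $\{0,1\}^d$. For $p\in\F_q^d$, let $\chi_j(p)=\prod_k\big(j_kp_k+(1-j_k)(1-p_k)\big)$. Let $\widetilde W(p)=\sum_jW_j\chi_j(p)$, where the sum is over the indices declared so far. Her chain holds a claim $(p,c)$, initially $(0,0)$, which we call \emph{true} if $c=\widetilde W(p)$.

To declare index $j$, she plays a value $w$ and a polynomial $g$ of degree at most $d$. If $j$ is new, the chain first adds $w\chi_j(p)$ to $c$. It rejects unless $g(0)=c$ and $g(1)=w$. It then draws $\zeta\in\F_q$ uniformly and replaces the claim by $\big((1-\zeta)p+\zeta j,\ g(\zeta)\big)$.

If the claim is true and $w=W_j$, she keeps it true by taking $g$ to be the restriction of $\widetilde W$ to this line. If the claim is false or $w\ne W_j$, any $g$ that passes differs from the restriction at $0$ or at $1$. The new claim is then true with probability at most $d/q$.

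\emph{Sum-check.} The chain holds a value $e$, initially $0$. For $j=1,\ldots,v$, she plays a polynomial $f_j$ of degree at most $3$, and the chain rejects unless $f_j(0)+f_j(1)=e$. Then $W_j$ is revealed, she declares $j$ with some value $w$, and $e$ becomes $f_j(w)$. After round $v$ she goes through the clauses and declares the variable of each literal. The chain evaluates the product defining $F$ on the declared values, using two accumulators, and rejects unless the result is $e$. There are at most $4v$ declarations. So far her states and actions have $O(\log^2v)$ bits. A rejection always loses.

\emph{Final test in the shock experiment.} Split indices and points into halves, $j=(j',j'')$ and $p=(p',p'')$. Player 2 draws $h\in\F_q^{\sqrt v}$ at the start and accumulates the $\sqrt v$ sums $y_{j'}=\sum_{j''}W_{(j',j'')}h_{j''}$. At the end player 1 plays and stores a vector $a\in\F_q^{\sqrt v}$. She wins if
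\[
\sum_{j''}\chi_{j''}(p'')a_{j''}=c\qquad\text{and}\qquad a\cdot h=\sum_{j'}\chi_{j'}(p')y_{j'}.
\]
If the claim is true, the vector $a^*_{j''}=\sum_{j'}\chi_{j'}(p')W_{(j',j'')}$ passes. If it is false, the first equation forces $a\ne a^*$. The second then holds with probability $1/q$, because $h$ is independent of all she has seen. The size is $2^{O(\sqrt v\log v)}$.

\emph{Final test in the signal experiment.} Player 2 draws $p^*\in\F_q^d$ at the start and accumulates $\sum_jW_j\chi_j(p^*)$. For $k=1,\ldots,d$, player 1 plays a polynomial $g_k$ of degree at most $1$, and her chain rejects unless $g_k(p_k)=c$. She is then shown $p_k^*$ and plays a value $\zeta$, and her chain sets $p_k=\zeta$ and $c=g_k(\zeta)$. She wins if at the end $p=p^*$ and $c=\widetilde W(p^*)$.

From a true claim she wins by playing the restrictions of $\widetilde W$ to the successive coordinates. Any win requires $\zeta=p_k^*$ in every step, and a false claim then becomes true with probability at most $1/q$ per step. The size is $2^{O(\log^2v)}$.

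\emph{Conclusion.} If the sum is zero, correct partial sums and correct declarations win with certainty. Otherwise a win requires one of three events.
\begin{itemize}
\item All declarations are correct and sum-check accepts. Then in some round an incorrect $f_j$ agrees at $W_j$ with the correct partial-sum polynomial. This has probability at most $3v/q$.
\item Some declaration is incorrect, yet the claim is true when the final test begins. This has probability at most $4vd/q$.
\item The claim is false when the final test begins, yet she wins. This has probability at most $d/q$.
\end{itemize}
The total is at most $8vd/q\le0.01$.
\end{proof}

\end{document}
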